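# STSyn Revisited: Exact Rates, a Two-Straggler Threshold and Optimal Weights for Local SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the STSyn scheme of Zhu, Zhang and Wang, all $M$ workers run local stochastic gradient descent (SGD) until $K$ of them have completed $U$ updates. The resulting update counts are random, dependent and in general unbounded. The original analysis states an $\mathcal O(1/\sqrt{KUJ})$ rate after $J$ rounds, through a bound involving the largest count of the whole run. We determine the worst-case nonconvex rate of the scheme with a constant stepsize. For exponential computing times, our upper and lower bounds match up to universal constants in all parameters. The speedup is $M\bar U\ge KU$, where $\bar U$ is the mean count, and the rate contains a heterogeneity term that the original bound omits. For arbitrary i.i.d. computing times, we find the exact asymptotic constant whenever the counts have a finite second moment. Otherwise, for $M\ge4$ and heterogeneous data, the worst-case error is infinite. The moment condition holds for every time distribution if and only if $K\le M-2$. Finally, we give aggregation weights that need no such condition and attain the smallest possible constant.

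**Index Terms**—Local SGD, stragglers, random update counts, nonconvex optimization, lower bounds.

## I. Introduction

Local SGD saves communication by letting workers take several gradient steps before a parameter server (PS) averages their models [2], [3]. If all workers must take the same number of steps, the slowest one sets the pace. STSyn [1] instead closes a round once $K$ workers have taken $U$ steps, and it keeps every step that any worker has completed by then. The same clocks therefore determine the length of a round, the update counts and the number of uploaded models. This paper determines the effect of that randomness on convergence.

**Local SGD with a Fixed Number of Updates:** For smooth nonconvex objectives, the standard guarantee [4] has an optimization term of order $J^{-1}$, a noise term of order $(MUJ)^{-1/2}$ and a drift term of order $J^{-2/3}$. Client sampling and control variates are treated in [5], and additional curvature assumptions in [6]. Lower bounds on the function value for convex problems appear in [7]–[9]. For serial nonconvex optimization, the square-root rate is optimal both for SGD [10] and for general stochastic first-order methods [11].

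**Local SGD with Unequal Numbers of Updates:** FedNova [12] and anarchic federated learning [13] normalize each upload by its count. FAVANO [14] allows random counts, which are modeled as independent and are capped by a constant. Weights that minimize a one-round upper bound are derived in [15] for convex problems. These results do not give the worst-case rate under the stopping rule of STSyn, for which [1] is the closest work.

**Time Complexity with Stragglers:** Optimal time complexities under fixed worker speeds are attained by mini-batch methods [16] and, for homogeneous data and up to logarithms, by combining local methods with a server stepsize and single-worker SGD [17]. Waiting for the fastest workers, with one gradient from each, is analyzed in [18] for sub-exponential times. Our question concerns the STSyn protocol itself, and we also allow times with no finite moment.

### A. Our Contributions

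- **Sharp rate.** Under the exponential model of [1], we characterize the error of unmodified STSyn up to universal constants for all $M,K,U,J$ and all noise levels (Theorem 1). The maximal count disappears from both the bound and the stepsize condition. When $U\ge16\log(4M)$, the speedup is of order $MU$ even for $K=1$. The lower bound also shows that the inequality stated in [1] needs a correction.
- **Exact constant and threshold.** For arbitrary i.i.d. times, we compute the limit of $\sqrt J$ times the error (Theorem 2). For STSyn, a finite second moment of the counts is necessary and sufficient for this limit to be finite. Not waiting for the two slowest workers always guarantees it, whereas skipping one does not (Theorem 3).
- **Optimal weights.** We find the best symmetric count-dependent aggregation rule in closed form (Theorem 4). It works for every $K$ and every time distribution. In the exponential regime above, it removes heterogeneity from the leading term.

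To our knowledge, these are the first matching bounds for this protocol. Several ingredients are borrowed. The descent argument follows [19], and the geometric reweighting in Appendix E follows [20]. A piecewise quadratic was used to produce drift in [7], [8]. Leading-order heterogeneity terms are known under client sampling [5], [14]. Our weights have the form of the classical random-effects weights [21].

Section II sets up the problem, and Section III describes the weighted scheme. Section IV states the results, and Section V concludes. All proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|Z\|_k=(\mathbb E\|Z\|^k)^{1/k}$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The expectation of $Z\mathbf 1_E$ is written $\mathbb E[Z;E]$. Logarithms are natural.

## II. Problem Formulation

### A. System Model

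There are $M\ge2$ workers, and the objective is
$$F(\mathbf w)=\frac1M\sum_{m=1}^MF_m(\mathbf w),\qquad F_m(\mathbf w)=\mathbb E_\xi F_m(\mathbf w;\xi).\tag{1}$$
In round $j$, worker $m$ starts at $\mathbf w_m^{j,0}=\mathbf w^j$ and iterates
$$\mathbf w_m^{j,u+1}=\mathbf w_m^{j,u}-\frac\alpha B\sum_{b=1}^B\nabla F_m(\mathbf w_m^{j,u};\xi_{m,b}^{j,u})\tag{2}$$
with fresh independent samples from its own data distribution. The durations of the updates are i.i.d. copies of a random variable $X\in(0,\infty)$, independent of the samples. Updates that are unfinished at the end of a round are cancelled.

Fix $1\le K\le M$ and $U\ge1$, and consider one round. Let $P_m(t)$ be the number of updates that worker $m$ would finish by time $t$ if never interrupted. Let $T_m$ be the time of its $U$th update. The round ends at the $K$th smallest of $T_1,\dots,T_M$, which we call $T$. Put
$$U_m=P_m(T),\quad \bar U=\mathbb EU_1,\quad N=\sum_mU_m,\quad \mathcal S=\{m:U_m\ge1\},\quad S=|\mathcal S|.$$
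The count vector is exchangeable and i.i.d. across rounds. At least one count equals $U$. Since $N\ge KU$, we have $M\bar U\ge KU$.

The PS computes
$$\mathbf w^{j+1}=\mathbf w^j+\sum_mp_m\big(\mathbf w_m^{j,U_m}-\mathbf w^j\big).\tag{3}$$

### B. Preliminaries

**STSyn.** The scheme of [1] is (3) with $p_m=\mathbf 1\{m\in\mathcal S\}/S$.

**The Earlier Bound.** Let $L,\Delta,\sigma_L,\sigma_G$ be the smoothness, initial gap, noise level and heterogeneity, as specified in Section IV-B. Let $U_{\max}$ be the largest count in the run. For exponential $X$ and $\alpha\le\min\{\bar U/(\sqrt{30}LU_{\max}^2),K^2/(L\bar UM^2)\}$, [1, Theorem 1] states a bound of order
$$\frac{\Delta}{\alpha\bar UJ}+\frac{\alpha LU_{\max}\sigma_L^2}{KB\bar U}+\frac{\alpha^2L^2U_{\max}^3}{\bar U^2}(\sigma_L^2+U_{\max}\sigma_G^2).\tag{4}$$
We read the printed $F(\mathbf w^J)-F^*$ as the initial gap, which is what the telescoping there produces. For $K\ge2$, $U_{\max}$ is random and grows without bound in $J$.

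### C. Performance Metrics

We use the criterion of [1] in the worst case:
$$\mathcal E_J(\alpha)=\sup\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla F(\mathbf w^j)\|^2,\qquad\mathcal E_J^*=\inf_{\alpha>0}\mathcal E_J(\alpha).\tag{5}$$
The supremum is over all instances, in any dimension, that satisfy Assumptions 1 and 2 below. Throughout, $\sigma^2=\sigma_L^2/B$ and $s^2=\sigma^2+\sigma_G^2$.

## III. STSyn with Count-Dependent Weights

A *weight rule* maps $(U_1,\dots,U_M)$ to nonnegative numbers $(p_1,\dots,p_M)$ and commutes with permutations of the workers. The weights need not sum to one. Define
$$y_m=p_mU_m,\qquad Y=\sum_my_m,\qquad\tau=\mathbb EY.$$
The rule is *admissible* if $0<\mathbb EY^2<\infty$. For STSyn we have $U_1/M\le Y\le N$, so it is admissible exactly when $\mathbb EU_1^2<\infty$.

For $\sigma,\sigma_G>0$, we propose
$$p_m^*=\frac{(\sigma^2+\lambda U_m)^{-1}}{\sum_{i=1}^M(\sigma^2+\lambda U_i)^{-1}},\qquad\lambda=\frac{M\sigma_G^2}{M-1}.\tag{6}$$
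The denominator includes the workers with $U_i=0$.

**Algorithm 1** (weighted STSyn). For $j=0,\dots,J-1$:

1. The PS broadcasts $\mathbf w^j$.
2. Each worker iterates (2), signals after $U$ updates, and continues.
3. After $K$ signals, each worker in $\mathcal S$ uploads its model and its count.
4. The PS applies (3) with the weights (6).

*Merits of the weights:* The only extra communication is one integer per upload. The rule requires the ratio $\sigma_G/\sigma$. It is nearly uniform when gradient noise dominates. When heterogeneity dominates, the uploaded models receive weights nearly proportional to $1/U_m$, as in FedNova.

## IV. Performance Analysis

### A. Number of Local Updates and Uploading Workers

The stopping rule controls the tail of the counts for every law of $X$.

**Lemma 1:** *For every integer $k\ge2$,*
$$\mathbb P(U_1\ge kU)\le(1+k/M)^{-(M-K+1)}.\tag{7}$$

For exponential times we need estimates that are uniform in $M,K,U$, including the case $\bar U\ll1$. Set
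$$\ell=1+\bar U,\quad\kappa=\frac{\bar U}\ell,\quad\theta=\frac1{100\ell},\quad W=\frac1S\sum_{m\in\mathcal S}\big(e^{\theta(U_m-1)}-1\big).$$
Let $\nu$ be the count of a worker drawn uniformly from $\mathcal S$.

**Lemma 2:** *For exponential $X$ and the STSyn weights:*

- *(a) $\mathbb EW\lesssim\kappa$ and $\mathbb EW^2\lesssim\kappa^2+1/(M\bar U)$.*
- *(b) $\mathbb E\nu=\tau\ge\max\{1,\bar U\}\ge\ell/2$. For real $k\in[1,6]$, $\mathbb E(\nu-1)^k\lesssim\kappa\ell^k$ and $\|U_1\|_k+\|Y\|_k\lesssim\ell$.*
- *(c) $\mathbb E(U_1-U_2)^2=2\bar U$ and $\|U_1-U_2\|_{12}^2\lesssim\ell$.*
- *(d) $\mathbb E[N/S^2]+M\,\mathbb E[(U_1-U_2)^2/S^2]\lesssim\ell^2/(M\bar U)$.*
- *(e) There is a universal $C_1$ such that $M\bar U\ge C_1$ implies $\tau-1\gtrsim\bar U$.*

*Proof:* See Appendix A for both lemmas. ∎

### B. Convergence under Exponential Computing Times

**Assumption 1** (Noise and Heterogeneity) *The stochastic gradients are unbiased, and for all $\mathbf w$ and $m$,*
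$$\mathbb E_\xi\|\nabla F_m(\mathbf w;\xi)-\nabla F_m(\mathbf w)\|^2\le\sigma_L^2,\qquad\frac1M\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\sigma_G^2.$$

**Assumption 2** (Smoothness and Initial Gap) *Each $\nabla F_m$ is $L$-Lipschitz, and $F(\mathbf w^0)-F^*\le\Delta$, where $F^*=\inf F$ and $L,\Delta>0$.*

Heterogeneity is bounded only on average. Our hard instances satisfy $\|\nabla F_m-\nabla F\|\le\sigma_G$ for each worker, so all results also hold for that smaller class.

Put $\zeta=\sigma_G+\sigma/\sqrt\ell$ and
$$\Phi(\alpha)=\frac\Delta{\alpha\ell J}+\frac{\alpha L\ell(\sigma^2+\sigma_G^2)}{M\bar U}+\alpha^2L^2\bar U^2\zeta^2.\tag{8}$$

**Theorem 1:** *Let $X$ be exponential. There is a universal $c_0>0$ such that, with $\alpha_0=c_0/(L\ell)$, STSyn satisfies*
$$\mathcal E_J(\alpha)\lesssim\Phi(\alpha)\quad\text{for }0<\alpha\le\alpha_0,$$
$$\mathcal E_J(\alpha)\gtrsim\min\{L\Delta,\ \Phi(\min\{\alpha,\alpha_0\})\}\quad\text{for all }\alpha>0.$$

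**Corollary 1:** *In the same setting, for all $M,K,U,J$,*
$$\mathcal E_J^*\asymp\min\left\{L\Delta,\ \frac{L\Delta}J+\sqrt{\frac{L\Delta(\sigma^2+\sigma_G^2)}{M\bar UJ}}+\Big(\frac{\kappa L\Delta\zeta}J\Big)^{2/3}\right\}.\tag{9}$$

*Proof:* See Appendix D for both statements. ∎

The leading term counts the updates of all $M$ workers. If $X$ has mean $\mu$, then $J$ rounds take expected time $\mu\bar UJ$. As a function of that time, the leading term does not depend on $K$ or $U$.

*Remark:* The $\sigma_G^2$ under the square root has no counterpart in (4), and its necessity shows that (4) is not valid in general. Take $K=1$, so that $U_{\max}=U$. Use exact gradients, so that $\sigma_L$ may be sent to zero. Then (4) with $\alpha\propto J^{-1/3}$ would give $\mathcal O(J^{-2/3})$, whereas (9) is of order $J^{-1/2}$ when $\sigma_G>0$. Step (b6) of [1, Appendix A] applies smoothness to a difference between $\nabla F_m$ and $\nabla F$, and this drops the heterogeneity.

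### C. Convergence under Arbitrary Computing Times

For an admissible rule, define
$$v=\sigma^2\,\mathbb E\sum_mp_m^2U_m+\frac M2\sigma_G^2\,\mathbb E(y_1-y_2)^2.\tag{10}$$

**Theorem 2:** *For every law of $X$ and every admissible rule,*
$$\lim_{J\to\infty}\sqrt J\,\mathcal E_J^*=\frac{\sqrt{2L\Delta v}}\tau.\tag{11}$$
*If $v>0$, the stepsize $\alpha=\sqrt{2\Delta/(LvJ)}$ attains this limit.*

*Proof:* See Appendix E, which also gives a bound for finite $J$. ∎

For example, STSyn with exponential times and $K=M$ has $S=M$. By Lemma 2(c), its limit is exactly $\sqrt{2L\Delta(\sigma^2+\sigma_G^2)/(M\bar U)}$.

**Theorem 3:** *Consider STSyn with $M\ge4$ and $\sigma_G>0$.*

- *(a) If $\mathbb EU_1^2<\infty$, then (11) holds with a finite limit.*
- *(b) If $\mathbb EU_1^2=\infty$, one two-dimensional instance with exact gradients has $\mathbb E\|\nabla F(\mathbf w^1)\|^2=\infty$ for every $\alpha>0$. Hence $\mathcal E_J^*=\infty$ for all $J\ge2$.*
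- *(c) Case (a) holds for every law of $X$ if and only if $K\le M-2$. For $K=M$, case (b) holds whenever $X$ has finite mean and infinite variance.*

*Proof:* See Appendix F. ∎

Part (b) concerns the expectation in (5). It does not exclude high-probability guarantees.

### D. Optimal Aggregation

**Theorem 4:** *Let $\sigma,\sigma_G>0$. For every law of $X$ and every $K$, the rule (6) is admissible. With $\tau^*=\mathbb E\sum_mp_m^*U_m$, Algorithm 1 satisfies*
$$\lim_{J\to\infty}\sqrt J\,\mathcal E_J^*=\sqrt{\frac{2L\Delta\sigma^2}{M\tau^*}}.$$
*No admissible rule has a smaller limit.*

**Corollary 2:** *Let also $X$ be exponential and $U\ge16\log(4M)$. For every $K$, the limit (11) is of order $\sqrt{L\Delta(\sigma^2+\sigma_G^2)/(MU)}$ for STSyn. For Algorithm 1 it is at most $4\sqrt{L\Delta\sigma^2/(MU)}$.*

*Proof:* See Appendix G for both statements. ∎

In this regime, the speedup $KU$ stated in [1] improves by a factor of order $M/K$. For small target errors, reweighting further divides the number of rounds by a factor of order at least $1+B\sigma_G^2/\sigma_L^2$. The resulting rate has the order of serial SGD on $F$ with noise level $\sigma_L$ and the same expected number of samples.

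## V. Conclusion

We determined the worst-case rate of STSyn under exponential times and its exact asymptotic constant under general times. The mean count governs the speedup, and fluctuations of the counts turn heterogeneity into noise. Uniform averaging is safe for all time distributions exactly when at least two stragglers are skipped, while the optimal weights are always safe.

The results concern a constant stepsize, the criterion (5) and identically distributed clocks. Stepsize schedules, persistently slower workers and estimation of $\sigma_G/\sigma$ during training are not covered.

## Appendix A: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

If $K=1$, then $U_1\le U$. Otherwise put $r=M-K+1\le M-1$. Let $Z_1,\dots,Z_k$ be the durations of the first $k$ blocks of $U$ updates of worker 1.

If $U_1\ge kU$, every $Z_i$ is strictly smaller than $T$, while at least $r$ of $T_2,\dots,T_M$ are at least $T$. So the $r$ largest of the i.i.d. variables $Z_1,\dots,Z_k,T_2,\dots,T_M$ include no $Z_i$. With ties broken uniformly at random, this event has probability
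$$\prod_{i=1}^r\frac{M-i}{M-i+k}\le(1+k/M)^{-r}.\qquad∎$$

### Proof of Lemma 2

Rescale time so that the $P_m$ are unit-rate Poisson processes. We use three standard facts.

- A nonnegative variable $Z$ with a log-concave density has log-concave distribution and survival functions. In particular its failure rate is increasing, so $\mathbb EZ^k\le k!(\mathbb EZ)^k$ and $\mathbb P(Z\le t)\le t/\mathbb EZ$ [22].
- For predictable $H_m$, the stopped integral $\sum_m\int_0^TH_m\,(dP_m-dt)$ has mean zero and second moment $\mathbb E\int_0^T\sum_mH_m^2\,dt$, provided the latter is finite [23].
- A martingale $Z$ started at zero, with quadratic variation $[Z]$, satisfies the Burkholder–Davis–Gundy inequality $\|Z_T\|_{12}^2\lesssim\|[Z]_T\|_6$ [23].

**Step 1: Round length.** Let $q$ and $Q$ be the Erlang density and distribution function of $T_1$. The density $f_T\propto Q^{K-1}(1-Q)^{M-K}q$ is log-concave. The second fact gives $\mathbb ET=\bar U$. Summing the moment bounds gives $\mathbb Ee^{T/(2\bar U)}\le2$, and hence
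$$\mathbb P(T>t)\le2e^{-t/(2\bar U)}.\tag{12}$$

**Step 2: Parts (a)–(c).** Let $S(t)=|\{m:P_m(t)\ge1\}|$ and $\phi(k)=(e^\theta-1)e^{\theta(k-1)}$. Set $H_m(t)=\phi(P_m(t-))/S(t-)$ if $P_m(t-)\ge1$, and $H_m(t)=0$ otherwise. Since $S(t-)\le S$ for $t\le T$, telescoping gives
$$W\le\sum_m\int_0^TH_m\,dP_m.$$

Fix $t$ and condition on the set $\{m:P_m(t)\ge1\}$. For its members, $P_m(t)-1$ is stochastically dominated by a Poisson variable of mean $t$. The conditional fourth moment of $\phi(P_m(t))$ is therefore at most $(2\theta e^{2\theta t})^4$. Since $S(t)$ is binomial,
$$\mathbb E\Big[\frac1{S(t)};S(t)\ge1\Big]\le\mathbb E\frac2{1+S(t)}\le\frac2{M(1-e^{-t})}\le\frac{2(1+1/t)}M.$$
Jensen's inequality now yields
$$\Big\|\sum_mH_m(t)\Big\|_4\le2\theta e^{2\theta t},\qquad\Big\|\sum_mH_m(t)^2\Big\|_2\lesssim\theta^2e^{4\theta t}\sqrt{\frac{1+1/t}M}.$$
By the Minkowski and Hölder inequalities, (12) and $\theta\le1/(100\bar U)$,
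$$\Big\|\int_0^T\sum_mH_m\,dt\Big\|_2\le\int_0^\infty\mathbb P(T>t)^{1/4}\,2\theta e^{2\theta t}\,dt\lesssim\kappa,$$
$$\mathbb E\int_0^T\sum_mH_m^2\,dt\le\int_0^\infty\mathbb P(T>t)^{1/2}\Big\|\sum_mH_m(t)^2\Big\|_2dt\lesssim\frac{\theta^2(\bar U+\sqrt{\bar U})}{\sqrt M}\lesssim\frac\kappa{\sqrt{M\bar U}}.$$
The last quantity is at most $\kappa^2+1/(M\bar U)$. Writing $dP_m=dt+(dP_m-dt)$ proves (a).

For (b), we have $\mathbb E\nu=\mathbb E[N/S]=\tau$ and $S\le\min\{N,M\}$. Also $\mathbb Ee^{\theta(\nu-1)}-1=\mathbb EW$, and $z^k\lesssim e^z-1$ for $z\ge0$. This bounds the moments of $\nu-1$. Both $\mathbb EU_1^k$ and $\mathbb EY^k$ are at most $\mathbb E\nu^k$.

Part (c) follows from the second and third facts applied to $P_1-P_2$, whose quadratic variation is $P_1+P_2$.

**Step 3: Number of uploaders.** We claim that
$$\|1/S\|_{3/2}\lesssim\ell/(M\bar U).\tag{13}$$
The merged arrivals form a rate-$M$ Poisson process with independent uniform worker labels. Let $S_k$ be the number of distinct labels among the first $k$ arrivals, and let $\Xi=\max_{1\le k\le M}k/S_k$. Then $S=S_N\ge\min\{N,M\}/\Xi$.

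For an integer $x\ge3$, the event $\Xi>x$ implies $S_{xi}\le i$ for some $i\ge1$ with $xi\le M$. For each such $i$,
$$\mathbb P(S_{xi}\le i)\le\binom Mi(i/M)^{xi}\le(ex^{1-x})^i.$$
Thus $\mathbb P(\Xi>x)\le2ex^{1-x}$, and each moment of $\Xi$ is universally bounded.

If $U=1$, then $S=K$ and $\bar U=\sum_{i=M-K+1}^M1/i\le K/(M-K+1)$. This gives (13).

If $U\ge2$, then $f_T(t)/t$ is log-concave and integrable. Let $Z$ have a density proportional to it, so that $f_T(t)=tf_Z(t)/\mathbb EZ$. Then $\bar U=\mathbb EZ^2/\mathbb EZ\le2\mathbb EZ$, and
$$\mathbb P(T\le t)\le t\,\mathbb P(Z\le t)/\mathbb EZ\le4t^2/\bar U^2.$$
Hence $\|1/T\|_{7/4}\lesssim1/\bar U$. The labels determine $N$, so $\mathbb E[MT\mid N]=N$. Jensen's inequality gives $\|1/N\|_{7/4}\lesssim1/(M\bar U)$. Finally, $\|1/S\|_{3/2}\le\|\Xi\|_{21/2}\|1/N+1/M\|_{7/4}$, which proves (13).

**Step 4: Part (d).** First, $\mathbb E[N/S^2]\le\|1/S\|_{3/2}\|Y\|_3\lesssim\ell^2/(M\bar U)$. Next, let
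$$D=\sum_m(U_m-N/M)^2=\frac1{2M}\sum_{m,i}(U_m-U_i)^2.$$
By exchangeability,
$$M\,\mathbb E[(U_1-U_2)^2/S^2]\le4\,\mathbb E[D/S^2]\le4\|1/S\|_{3/2}\|D/S\|_3.$$
It remains to show that $\|D/S\|_3\lesssim\ell$.

On $\{N>M\}$ we have $D/S\le\Xi D/M$, and $\|\Xi\|_6\|D/M\|_6\lesssim\ell$ by (c).

On $\{N\le M\}$ we have $(D/S)^3\le S^{-1}\sum_mU_m^6$. On this event $T$ equals $T'$, the minimum of $T$ and the time of the $M$th merged arrival. That arrival time has mean one and a log-concave density, so $T'$ satisfies (12) with $\bar U$ replaced by 1. The proof of (a) used only that $T$ is a stopping time satisfying (12). Applied to $T'$ with $\theta=1/200$, it gives $\mathbb E[S^{-1}\sum_mU_m^6;N\le M]\lesssim1$.

**Step 5: Part (e).** If $\bar U\ge2$, use $\tau\ge\bar U$. Suppose that $\bar U<2$.

Call arrival $k$ a repeat if $S_k=S_{k-1}$. Given the earlier labels, this has probability $S_{k-1}/M$. The round contains $N-S$ repeats, and $\tau-1=\mathbb E[(N-S)/S]$.

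If arrival $k\le N$ is a repeat, then $S\le S_{k-1}+N-k$. Given the first $k$ labels, $N-k$ has mean at most $M\bar U$, because it is at most the number of later arrivals needed to complete a fresh round. Conditional Jensen's inequality gives the first step of
$$\tau-1\ge\frac1M\mathbb E\sum_{k=1}^N\frac{S_{k-1}}{S_{k-1}+M\bar U}\ge\frac1{2M}\mathbb E\frac{(S-1)^2}{S+M\bar U}\ge\frac{(\mathbb ES-1)^2}{4M^2\bar U}.$$
The second step uses that $S_{k-1}$ takes each of the values $0,\dots,S-1$. The third uses the Cauchy–Schwarz inequality and $\mathbb ES\le M\bar U$. By (13), $\mathbb ES\ge1/\mathbb E[1/S]\gtrsim M\bar U$. This proves (e) for a large enough $C_1$. ∎

## Appendix B: One-Round Estimates

Condition on the current model $\mathbf w$. Write $\mathbf g=\nabla F(\mathbf w)$ and $\delta=F(\mathbf w)-F^*$, so that $\|\mathbf g\|^2\le2L\delta$. A superscript $+$ denotes the next round.

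Extend each local run to an infinite sequence $\mathbf x_m^0=\mathbf w,\mathbf x_m^1,\dots$, independent of the counts. Its mini-batch errors $\boldsymbol\epsilon_m^u$ are orthogonal martingale differences with second moments at most $\sigma^2$. Define
$$\mathbf R_m^k=\sum_{u<k}\big(\nabla F_m(\mathbf x_m^u)-\nabla F_m(\mathbf w)\big),\qquad\mathbf R=\sum_mp_m\mathbf R_m^{U_m}.$$

Let $(z_m)$ be a function of the counts that commutes with permutations, and let $Z$ be a symmetric function of the counts. Suppose that both are square integrable. For fixed vectors with $\sum_m\mathbf b_m=0$, exchangeability gives
$$\mathbb E\Big[Z\sum_mz_m\mathbf b_m\Big]=0,\qquad\mathbb E\Big\|\sum_mz_m\mathbf b_m\Big\|^2=\frac12\mathbb E(z_1-z_2)^2\sum_m\|\mathbf b_m\|^2.\tag{14}$$

**Lemma 3:** *Let the rule be admissible, $0<\varepsilon<1$ and $2\alpha L\,\mathbb EY^2\le\varepsilon\tau$. Then*
$$\mathbb E\delta^+\le\delta-(1-\varepsilon)\alpha\tau\|\mathbf g\|^2+\frac{1+\varepsilon}2L\alpha^2v+\frac\alpha\varepsilon\Big[\frac{(\mathbb E\|\mathbf R\|)^2}\tau+\alpha L\,\mathbb E\|\mathbf R\|^2\Big].\tag{15}$$

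*Proof:* We have $\mathbf w^+-\mathbf w=-\alpha(\mathbf A+\mathbf R)$, where
$$\mathbf A=Y\mathbf g+\sum_my_m(\nabla F_m(\mathbf w)-\mathbf g)+\sum_mp_m\sum_{u<U_m}\boldsymbol\epsilon_m^u.$$
By (14) and orthogonality, $\mathbb E\mathbf A=\tau\mathbf g$ and $\mathbb E\|\mathbf A\|^2\le\mathbb EY^2\|\mathbf g\|^2+v$. Smoothness gives
$$\mathbb E\delta^+\le\delta-\alpha\tau\|\mathbf g\|^2+\alpha\|\mathbf g\|\,\mathbb E\|\mathbf R\|+\frac{L\alpha^2}2\Big[(1+\varepsilon)\mathbb E\|\mathbf A\|^2+\frac2\varepsilon\mathbb E\|\mathbf R\|^2\Big].$$
Now use the stepsize condition and $\|\mathbf g\|\,\mathbb E\|\mathbf R\|\le\varepsilon\tau\|\mathbf g\|^2/2+(\mathbb E\|\mathbf R\|)^2/(2\varepsilon\tau)$. ∎

**Lemma 4:** *For $k\ge1$,*
$$\|\mathbf R_m^k\|_2\le\alpha L(k-1)\big(k\|\nabla F_m(\mathbf w)\|+\sigma\sqrt k\big)e^{\alpha Lk}.\tag{16}$$
*If $\alpha L\le1$, then also*
$$\|\mathbf R_m^k\|_2\lesssim k\min\{1,\alpha Lk\}\sqrt{L\delta+Ms^2}.\tag{17}$$

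*Proof:* The distances $d_k=\|\mathbf x_m^k-\mathbf w\|_2$ satisfy
$$d_k\le\alpha\big(k\|\nabla F_m(\mathbf w)\|+\sigma\sqrt k\big)+\alpha L\sum_{u<k}d_u.$$
By the discrete Grönwall inequality, $d_k$ is at most the first term times $e^{\alpha Lk}$. Since $\|\mathbf R_m^k\|_2\le L\sum_{u=1}^{k-1}d_u$, (16) follows.

Assumption 1 gives $\|\nabla F_m-\nabla F\|^2\le M\sigma_G^2$. Hence $\|\nabla F_m(\mathbf w)\|^2\lesssim L\delta+Ms^2$, and (16) implies (17) when $\alpha Lk\le1$.

For $\alpha Lk>1$, we follow the global objective along the local run. With $\mathbf a_u=\nabla F_m(\mathbf x_m^u)$, we have $\langle\nabla F(\mathbf x_m^u),\mathbf a_u\rangle\ge\frac34\|\mathbf a_u\|^2-M\sigma_G^2$. Smoothness and $\alpha L\le1$ give
$$\mathbb EF(\mathbf x_m^{u+1})\le\mathbb EF(\mathbf x_m^u)-\frac\alpha4\mathbb E\|\mathbf a_u\|^2+\alpha Ms^2.$$
Therefore $\sum_{u<k}\mathbb E\|\mathbf a_u\|^2\le4\delta/\alpha+4kMs^2\le4k(L\delta+Ms^2)$. The Cauchy–Schwarz inequality yields (17). ∎

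## Appendix C: Two Hard Instances

Both instances apply to any admissible rule and start at the origin. "Error" means the average in (5).

**Instance 1 (a long slope).** Fix $\beta>1$. Set $G^2=\Delta/(\beta\alpha\tau J+1/(2L))$ and $x_*=\beta\alpha\tau JG$. On $\mathbb R$, take $F_m=F$ with exact gradients and
$$F'(x)=\min\{0,\,-G+L(x-x_*)_+\}.$$
The initial gap is $Gx_*+G^2/(2L)=\Delta$.

Let $Y^i$ be the value of $Y$ in round $i$. Since $|F'|\le G$, we have $w^j\le\alpha G\sum_{i<j}Y^i$. Consequently,
$$\text{error}\ge\frac{\Delta}{\beta\alpha\tau J+1/(2L)}\;\mathbb P\Big(\sum_{i<J}Y^i\le\beta\tau J\Big).\tag{18}$$
The probability does not depend on $\alpha$. It is at least $1-1/\beta$ by Markov's inequality, and it tends to one by the law of large numbers.

**Instance 2 (a quadratic).** Choose $0<h\le L$ such that $\eta=\alpha h$ satisfies $\eta<1$ and $2\eta\tau\le1$. On $\mathbb R^2$, take
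$$F_m(\mathbf x)=\frac h2\|\mathbf x\|^2-\langle\mathbf b_m,\mathbf x\rangle,\qquad\mathbf b_m=\sigma_G\Big(\cos\frac{2\pi m}M,\sin\frac{2\pi m}M\Big).$$
Add Gaussian gradient noise with covariance $\sigma_L^2I/2$. The initial gap is zero.

Put $\rho=1-\eta$ and $a(k)=\sum_{u<k}\rho^u$. Solving (2) gives $\mathbf w^+=\Lambda\mathbf w+\alpha\mathbf z$, where
$$\Lambda=1-\sum_mp_m(1-\rho^{U_m}),\qquad\mathbf z=\sum_mp_m\Big(a(U_m)\mathbf b_m-\sum_{u<U_m}\rho^{U_m-1-u}\boldsymbol\epsilon_m^u\Big).$$
The pair $(\Lambda,\mathbf z)$ is independent of $\mathbf w$. By (14), $\mathbb E[\Lambda\mathbf z]=0$ and
$$v_\eta:=\mathbb E\|\mathbf z\|^2=\sigma^2\,\mathbb E\sum_mp_m^2\sum_{u<U_m}\rho^{2u}+\frac M2\sigma_G^2\,\mathbb E\big(p_1a(U_1)-p_2a(U_2)\big)^2.\tag{19}$$
Since $\Lambda^2\ge1-2\eta Y$, we get $\mathbb E\|\mathbf w^{j+1}\|^2\ge(1-2\eta\tau)\mathbb E\|\mathbf w^j\|^2+\alpha^2v_\eta$. Summing the geometric series gives
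$$\text{error}\ge\frac{\eta v_\eta}{2\tau}\Big(1-\frac1{2\eta\tau J}\Big).\tag{20}$$

The direct sum of the two instances also satisfies Assumptions 1 and 2. Its error is the sum of their errors.

## Appendix D: Proofs of Theorem 1 and Corollary 1

Write $\gamma=\alpha L\ell$, so that
$$\Phi=\frac{L\Delta}{\gamma J}+\frac{\gamma s^2}{M\bar U}+\gamma^2\kappa^2\zeta^2.$$
We take $c_0$ small enough for the finitely many requirements below.

**Upper bound.** Let $\gamma\le c_0$, so that $\alpha L\le\theta/2$. Put $\psi_m=\|\nabla F_m(\mathbf w)\|+\sigma/\sqrt\ell$. We have $\sqrt k\le(k+\ell)/\sqrt\ell$, and $z(1+z)e^{z/2}\lesssim e^z-1$ for $z\ge0$. With $z=\theta(k-1)$, (16) gives
$$\|\mathbf R_m^k\|_2\lesssim\gamma\ell\psi_m\big(e^{\theta(k-1)}-1\big).$$

Let $z_m=p_m(e^{\theta(U_m-1)}-1)\ge0$, so that $\sum_mz_m=W$. Apply Minkowski's inequality given the counts, and then $(\sum_m z_m\psi_m)^2\le W\sum_m z_m\psi_m^2$. Exchangeability gives $\mathbb E[Wz_m]=\mathbb EW^2/M$, and therefore
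$$\mathbb E\|\mathbf R\|^2\lesssim\gamma^2\ell^2\,\mathbb EW^2\,\frac1M\sum_m\psi_m^2\lesssim\gamma^2\ell^2\Big(\kappa^2+\frac1{M\bar U}\Big)(\|\mathbf g\|^2+\zeta^2).$$

Lemma 2 gives $\tau\ge\ell/2$, $\mathbb EY^2\lesssim\ell^2$ and $v\lesssim\ell^2s^2/(M\bar U)$. Thus Lemma 3 applies with $\varepsilon=1/2$, and its bracket is at most $3\,\mathbb E\|\mathbf R\|^2/\ell$. Use $M\bar U\ge1$ and $\zeta^2\le2s^2$, and absorb the term in $\gamma^2\|\mathbf g\|^2$. This yields
$$\mathbb E\delta^+\le\delta-\frac{\alpha\ell}8\|\mathbf g\|^2+C\alpha\ell\Big(\frac{\gamma s^2}{M\bar U}+\gamma^2\kappa^2\zeta^2\Big).\tag{21}$$
Summing over the rounds proves the upper bound.

**Lower bound, first term.** Let $\hat\gamma=\min\{\gamma,c_0\}$. The function $Lx^2/2$, started with gap $\Delta$, has error at least $2L\Delta/J$. Together with (18) for $\beta=2$, this gives
$$\mathcal E_J(\alpha)\gtrsim\min\{L\Delta,L\Delta/(\hat\gamma J)\}.$$
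We may therefore assume $\hat\gamma J\ge2$. Choose $h\le L$ so that $\eta=\alpha h=\hat\gamma/\ell$. Then $\eta\tau\asymp\hat\gamma$, $2\eta\tau\le1$, $\eta\tau J\ge1$ and $J\ge2$.

**Second term.** By (20), it suffices to prove that $v_\eta\gtrsim\ell^2s^2/(M\bar U)$.

Suppose that $\bar U\le1/2$. The coefficient of $\sigma^2$ in (19) is at least $\mathbb E[1/S]\ge1/(M\bar U)$. Given $S$, exactly one of workers 1 and 2 uploads with probability $2S(M-S)/(M(M-1))$, and then $|a(U_1)-a(U_2)|\ge1$. So the coefficient of $\sigma_G^2$ is at least $\mathbb E[1/S]-1/M\ge1/(2M\bar U)$.

Suppose that $\bar U>1/2$. Use $S\le M$ together with
$$\sum_{u<k}\rho^{2u}\ge k-\eta k^2,\qquad(a(k)-a(k'))^2\ge(k-k')^2\big(1-2\eta(k+k')\big).$$
By Lemma 2(b) and (c), both coefficients are at least $(\bar U-C\hat\gamma\ell)/M\ge\bar U/(2M)$. This suffices because $\ell\le3\bar U$.

**Third term.** If $M\bar U<C_1$, the second term dominates the third up to a universal constant. Assume that $M\bar U\ge C_1$. On $\mathbb R$, take $w^0=0$ and
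$$F'(x)=\frac h4(3x-|x|),\qquad F_m(x)=F(x)-b_mx.$$
Give $\lfloor M/2\rfloor$ workers $b_m=\sigma_G$, equally many $b_m=-\sigma_G$, and any remaining worker $b_m=0$. Add Gaussian gradient noise of variance $\sigma_L^2$. Note that $h|x|/2\le|F'(x)|\le h|x|$.

For local runs started at zero, let $\bar x_k=M^{-1}\sum_m\mathbb Ex_m^k$ and $e_k=M^{-1}\sum_m\mathbb E|x_m^k|$. Then $\bar x_{k+1}=(1-3\eta/4)\bar x_k+\eta e_k/4$, so
$$\bar x_k\ge\frac\eta4(1-\eta)^k\sum_{u<k}e_u.$$

Next, $\alpha(ub_m-\sum_{i<u}\epsilon_m^i)=x_m^u+\alpha\sum_{i<u}F'(x_m^i)$. The left side has mean absolute value at least $\alpha\max\{u|b_m|,\sigma\sqrt{2u/\pi}\}$. Hence $e_u+\eta\sum_{i<u}e_i\gtrsim\alpha(u\sigma_G+\sqrt u\,\sigma)$. Sum this over $u<k$ and use $(1-\eta)^k/(1+\eta k)\ge1-2\eta k$. For a universal $c>0$ and all $k\ge1$, we obtain
$$\bar x_k\ge c\,\alpha\eta(1-2\eta k)\big[(k-1)^2\sigma_G+(k-1)^{3/2}\sigma\big].$$

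By exchangeability, the mean displacement of the server from zero is $\bar d=\mathbb E\bar x_\nu$. For $i\in\{3/2,2\}$, Lemma 2(b) and (e) give
$$\mathbb E(\nu-1)^i\ge\max\{\tau-1,(\tau-1)^i\}\gtrsim\kappa\ell^i,\qquad\eta\,\mathbb E[\nu(\nu-1)^i]\lesssim\hat\gamma\kappa\ell^i.$$
For small $c_0$, it follows that $\bar d\gtrsim\alpha\eta\kappa\ell^2\zeta=\hat\gamma^2\kappa\zeta/h$.

The map $x\mapsto x-\alpha F'(x)$ is nonexpansive. Runs from $w$ and from $0$ with the same noise therefore stay within $|w|$ of each other, and their $k$-step displacements differ by at most $\eta k|w|$. Thus
$$\mathbb Ew^{j+1}-\mathbb Ew^j\ge\bar d-\eta\tau\,\mathbb E|w^j|.$$
Summing over $j<k$ and then over $k<J$ gives
$$(1+\eta\tau J)\sum_{j<J}\mathbb E|w^j|\ge\bar d\,J(J-1)/2.$$
Hence $J^{-1}\sum_{j<J}\mathbb E|w^j|\ge\bar d/(8\eta\tau)\gtrsim\hat\gamma\kappa\zeta/h$. By Jensen's inequality, the error is $\gtrsim\hat\gamma^2\kappa^2\zeta^2$. Taking the largest of the three lower bounds proves Theorem 1.

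**Corollary 1.** Choose
$$\gamma=\min\Big\{c_0,\ \Big(\frac{L\Delta M\bar U}{s^2J}\Big)^{1/2},\ \Big(\frac{L\Delta}{\kappa^2\zeta^2J}\Big)^{1/3}\Big\},$$
omitting any entry with a zero denominator. Then $\Phi$ is at most a constant times the sum in (9). By the weighted arithmetic–geometric mean inequality, no $\gamma\le c_0$ gives a smaller order.

Finally, (21) gives $\mathbb EF(\mathbf w^j)-F^*\le\Delta+o(1)$ as $\alpha\to0$, uniformly over instances and $j<J$. Therefore $\mathcal E_J^*\le2L\Delta$. ∎

## Appendix E: Proof of Theorem 2

**Upper bound.** Define
$$Z_\alpha=\sum_my_m\min\{1,\alpha LU_m\},\qquad\omega(\alpha)=\mathbb EZ_\alpha^2+\frac{(\mathbb EZ_\alpha)^2}{\alpha L\tau}.$$
We first show that $\omega(\alpha)\to0$ as $\alpha\to0$. The first term tends to zero by dominated convergence.

For the second, put $V=\min\{1,\alpha LU_1\}$. Lemma 1 gives $\mathbb P(U_1\ge u)=\mathcal O(1/u)$ for every $K$. Hence $\mathbb EV=\mathcal O(\alpha\log(1/\alpha))$ and $\mathbb EV^2=\mathcal O(\alpha)$. For each $b>0$,
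$$\mathbb EZ_\alpha=M\,\mathbb E[y_1V]\le Mb\,\mathbb EV+M\|y_1\mathbf 1\{y_1>b\}\|_2\|V\|_2.$$
Divide by $\sqrt\alpha$, let $\alpha\to0$, and then let $b\to\infty$. This shows that $\mathbb EZ_\alpha=o(\sqrt\alpha)$, as required.

Now let $\alpha L\le1$ and $2\alpha L\,\mathbb EY^2\le\varepsilon\tau$. By (17) and Minkowski's inequality given the counts, the bracket in (15) is at most $C\alpha L\omega(\alpha)(L\delta+Ms^2)$. With $\chi=CL^2\alpha^2\omega(\alpha)/\varepsilon$,
$$\mathbb E\delta^+\le(1+\chi)\delta-(1-\varepsilon)\alpha\tau\|\mathbf g\|^2+\frac{1+\varepsilon}2L\alpha^2v+\frac{\chi Ms^2}L.$$
Divide the inequality for round $j$ by $(1+\chi)^{j+1}$ and sum. This gives
$$\mathcal E_J(\alpha)\le\frac{e^{\chi J}}{1-\varepsilon}\left[\frac{\Delta+\chi JMs^2/L}{\alpha\tau J}+\frac{(1+\varepsilon)\alpha Lv}{2\tau}\right].\tag{22}$$

For $\alpha=t/\sqrt J$ with $t$ fixed, we have $\chi J\to0$. Letting $J\to\infty$ and then $\varepsilon\to0$ yields
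$$\limsup_J\sqrt J\,\mathcal E_J(t/\sqrt J)\le\frac\Delta{t\tau}+\frac{tLv}{2\tau}.$$
The infimum over $t>0$ is $\sqrt{2L\Delta v}/\tau$. If $v>0$, it is attained at $t=\sqrt{2\Delta/(Lv)}$.

**Lower bound.** We may assume that $v>0$. Take any stepsizes $\alpha_J$. It suffices to consider subsequences along which $\alpha_J\sqrt J\to t\in[0,\infty]$. By dominated convergence, $v_\eta\to v$ as $\eta\to0$.

- If $t=0$, then (18) gives $\sqrt J\,\mathcal E_J(\alpha_J)\to\infty$.
- If $t=\infty$, fix $t'>0$ and choose $h\le L$ with $\eta=t'/\sqrt J$, which is possible for large $J$. Then (20) gives a lower limit of at least $t'v/(2\tau)$, and $t'$ is arbitrary.
- If $0<t<\infty$, use the direct sum with $h=L$. By (18) and (20), the lower limit is at least $\Delta/(\beta t\tau)+tLv/(2\tau)$. Let $\beta\downarrow1$.

In each case the lower limit is at least $\sqrt{2L\Delta v}/\tau$. ∎

## Appendix F: Proof of Theorem 3

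Part (a) is a case of Theorem 2. Write $r=M-K+1$.

**Part (b): Two counts are large together.** By Lemma 1, $\mathbb EU_1^2=\infty$ forces $r\le2$. For a set $I$ of workers, put $T_I=\min_{i\in I}T_i$. Then $T=\max_{|I|=r}T_I$.

If $U_1>U$, then $T_1<T$, so a maximizing set excludes worker 1. Hence
$$U_1^2\le U^2+\sum_{|I|=r,\ 1\notin I}P_1(T_I)^2.$$
By symmetry, $\mathbb EP_1(T_I)^2=\infty$ for $I=\{3,\dots,r+2\}$. This set exists because $M\ge4$.

Let $n(t)$ be the least integer $n\ge1$ with $\mathbb P(P_1(t)\ge n)\le1/2$. Splitting the updates into independent blocks gives $\mathbb P(P_1(t)\ge kn(t))\le2^{-k}$. Therefore
$$\mathbb EP_1(t)^2\lesssim n(t)^2,\qquad\mathbb E\min\{P_1(t),P_2(t)\}^2\ge(n(t)-1)^2/4,$$
where the second bound uses the minimality of $n(t)$. The time $T_I\le T$ is independent of $P_1$ and $P_2$. It follows that $\mathbb E\min\{U_1,U_2\}^2=\infty$.

When both counts exceed $U$, some other count equals $U$. By symmetry,
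$$\mathbb E\big[(\min\{U_1,U_2\}-U)_+^2;\ U_3=U\big]=\infty.\tag{23}$$

**Part (b): The instance.** Let $\varphi$ be the polar angle of $\mathbf x\in\mathbb R^2$, and define
$$F(\mathbf x)=\frac L{12}\|\mathbf x\|^2(1-\cos3\varphi)\ge0.$$
Away from the origin, the Hessian in the polar frame is
$$\frac L{12}\begin{pmatrix}2-2\cos3\varphi&3\sin3\varphi\\3\sin3\varphi&2+7\cos3\varphi\end{pmatrix},$$
which has norm at most $L$. The gradient is continuous at the origin, so $F$ is $L$-smooth.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors at angles $0,2\pi/3,4\pi/3$, and let $\Gamma$ be the union of their rays. The gradient vanishes on $\Gamma$. Moreover,
$$\|\nabla F(\mathbf x)\|^2=\frac{L^2\|\mathbf x\|^2}{144}\big[4(1-\cos3\varphi)^2+9\sin^23\varphi\big]\ge\frac{L^2\|\mathbf x\|^2}9\sin^2\frac{3\varphi}2\ge\frac{L^2}9\operatorname{dist}(\mathbf x,\Gamma)^2.$$

Set $F_m=F-\sigma_G\langle\mathbf e_m,\cdot\rangle$ for $m\le3$, and $F_m=F$ otherwise. Start at $\mathbf w^0=0$ with exact gradients. Each worker $m\le3$ moves along its own ray, and the others stay at zero. Since $\mathbf e_1+\mathbf e_2+\mathbf e_3=0$,
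$$\mathbf w^1=\frac{\alpha\sigma_G}S\big[(U_1-U_3)\mathbf e_1+(U_2-U_3)\mathbf e_2\big].$$
For $a,b\ge0$, we have $\operatorname{dist}(a\mathbf e_1+b\mathbf e_2,\Gamma)\ge\frac{\sqrt3}2\min\{a,b\}$. Since $S\le M$, (23) gives $\mathbb E\|\nabla F(\mathbf w^1)\|^2=\infty$.

**Part (c).** If $r\ge3$, Lemma 1 gives $\mathbb EU_1^2<\infty$.

For $r\le2$, take $\mathbb P(X>t)=t^{-1/2}$ for $t\ge1$. Then $\mathbb E\min\{X,t\}\le2\sqrt t$. Markov's inequality for the truncated durations gives $\mathbb P(P_1(t)<k)\le2k/\sqrt t$. At $t=16k^2$, this bound is $1/2$.

Independently, with probability $(4k)^{-r}$, none of workers $2,\dots,r+1$ has finished an update by that time, and then $T>t$. Hence $\mathbb P(U_1\ge k)\ge(4k)^{-r}/2$, so $\mathbb EU_1^2=\infty$.

Finally, let $K=M$ and $\mathbb EX<\infty=\mathbb EX^2$. Wald's identity gives $\mathbb EP_1(t)+1\ge t/\mathbb EX$. Since $U_1\ge P_1(T_2)$, Jensen's inequality yields $\mathbb E(U_1+1)^2\ge\mathbb ET_2^2/(\mathbb EX)^2=\infty$. ∎

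## Appendix G: Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Let $\Pi$ be the denominator in (6). Some count equals $U$, so $\Pi\ge1/(\sigma^2+\lambda U)$. Hence $y_m^*\le(\sigma^2+\lambda U)/\lambda$. Also $Y^*>0$, so the rule is admissible.

For admissible rules $p$ and $p'$, consider the positive semidefinite bilinear form
$$\mathcal B(p,p')=\mathbb E\Big[\sigma^2\sum_mp_mp_m'U_m+\lambda\Big(\sum_my_my_m'-\frac{YY'}M\Big)\Big].$$
By exchangeability, $\mathcal B(p,p)$ is the quantity $v$ in (10).

We have $(\sigma^2+\lambda U_m)p_m^*=1/\Pi$. Summing over $m$ gives $\sigma^2+\lambda Y^*=M/\Pi$. Therefore
$$\mathcal B(p,p^*)=\mathbb E\Big[\frac Y\Pi-\frac{\lambda YY^*}M\Big]=\frac{\sigma^2\tau}M.$$
In particular, $v^*=\sigma^2\tau^*/M$. The Cauchy–Schwarz inequality gives $(\sigma^2\tau/M)^2\le vv^*$, that is,
$$\frac v{\tau^2}\ge\frac{\sigma^2}{M\tau^*}=\frac{v^*}{(\tau^*)^2}.$$
Theorem 2 completes the proof.

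**Corollary 2.** Use unit-rate clocks. The Poisson Chernoff bounds give $\mathbb P(P_m(U/2)\notin(U/4,U))\le2e^{-U/16}$. With probability at least $1/2$, all $M$ of these counts therefore lie in $(U/4,U)$. In that event $T>U/2$ and $\min_mU_m\ge U/4$.

The weights $p_m^*$ sum to one. Hence both $\tau^*$ and $\bar U$ are at least $\mathbb E\min_mU_m\ge U/8$. In the other direction,
$$\bar U\le\mathbb E\max_mT_m\le2\log\big(M\,\mathbb Ee^{T_1/2}\big)=2\log M+2U\log2\le2U.$$
The two claims now follow from Corollary 1 and Theorem 4. ∎
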